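# Quantum spatial regret minimization on an arbitrary graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph bandit problem, an agent must travel along edges to reach the arms that it plays. Quantum walks have been proposed for identifying the best arm under this constraint, but it has remained open how a walk can also exploit what it learns, and how its performance depends on the graph. We let the agent move in superposition and charge it, in every round, the expected reward gap at its position. For every connected non-complete graph $G$ and all sufficiently long horizons $T$, we prove that the minimax regret is, up to universal constant factors,
$$\kappa(G)\sqrt{\frac{\log T}{\log\log T}}.$$
Here $2\kappa(G)^2$ is the smallest worst-case commute time that a reversible random walk can achieve on the hardest independent set of $G$. The coefficient has order $\sqrt n$ on complete bipartite graphs with $n$ vertices, $\sqrt{n\log n}$ on the two-dimensional torus, and $\sqrt{\log n}$ on dense random graphs. A walker in superposition thus beats, on every graph, the optimal $\log T$ regret of quantum agents with a classical position. On the other hand, a single missing edge forces the minimax regret to diverge.

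## I. Introduction

*Reinforcement learning* [1] concerns an agent that learns about its environment from the consequences of its own actions. Its basic model is the *Multi-Armed Bandit* (MAB) problem [2], in which each of $n$ arms pays a random reward with an unknown mean. In *Best-Arm Identification* (BAI), only the final recommendation matters. In *regret minimization*, every round spent on an inferior arm is charged, so exploration competes with exploitation. The classical minimax regret over $T$ rounds has order $\sqrt{nT}$ [3].

The *graph bandit setting* [4] places the arms on the vertices of a graph and requires consecutive selections to be equal or adjacent. To compare two good arms, the agent may then have to pass through bad ones. Classically, this changes the regret only by a lower-order term when the graph is fixed.

Quantum access to the rewards makes the cost of travel much more significant. Casalé et al. [5] and Wang et al. [6] obtained quadratic speedups for BAI. Wan et al. [7] obtained regret $O(n\log T)$ with a quantum agent that selects each arm classically. Liu, Li, and Lui [8] and Hu et al. [9] proved that this order is optimal for such agents. Selection of arms in superposition lies outside those lower bounds, and its effect on regret is listed as open in Ref. [10].

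Yamagami et al. [11] introduced spatial constraints into quantum bandits. Their *Quantum Spatial Best-Arm Identification* (QSBAI) represents the agent by a *Quantum Walk* (QW), which they analyze on complete and complete bipartite graphs. They ask for an analysis on arbitrary and random graphs and for a comparison with classical agents. They also single out the incorporation of exploitation as a crucial task.

We address these questions by determining the minimax regret of a quantum walker on every connected non-complete graph, up to universal constants as $T\to\infty$. The lower bound allows arbitrary time-dependent coins and unlimited quantum memory. The upper bound is attained by a policy that we call *Quantum Spatial Regret Minimization* (QSRM), which needs no knowledge of the rewards. In contrast to the classical case, travel produces the leading term of the regret.

Several earlier ideas enter our proofs. Local quantum algorithms on graphs were formalized by Aaronson and Ambainis [12]. Belovs [13] bounded the search time of Szegedy's walk [14] by effective resistance. Li [15] recently proved resistance lower bounds for local search on vertex-transitive graphs, which is the closest precedent for the role of resistance in our lower bound. Testing an object while rarely visiting it goes back to interaction-free measurement [16, 17], whose absorption trade-offs were studied in Ref. [18]. From Belovs, Jeffery, and Yolcu [19] we take the method of feeding a state in thin slices past a stationary catalyst, with oracle calls made in batches.

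Those works concern a single search or test. A bandit agent must remain ready, at every scale of precision, for an apparent tie between distant arms to break, and this can happen repeatedly. Our contribution is to identify the cost of that readiness and to show that the costs of successive breaks telescope.

Section II reviews QWs and electric networks. Section III defines the problem and the policy. Section IV states the two main theorems, and Section V gives examples. Sections VI and VII contain discussions and conclusions. The proofs are in the appendices.

## II. Quantum walk on graphs and electric networks

### A. Quantum walks on graphs

Let $G=(V,A)$ be a connected symmetric digraph with $n\ge2$ vertices. Each vertex has a self-loop, so that the agent may stay where it is. We write $E$ for the set of undirected edges between distinct vertices. A set of vertices is *independent* if it contains no edge of $E$.

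The walker has state space $\ell^2(A)\otimes\mathcal H_{\rm work}$, with an arbitrary workspace. Its position is the terminus of its arc, and $\Pi_v$ is the projector onto position $v$. A *coin* is a unitary that commutes with every $\Pi_v$. The *shift* maps $|a\rangle$ to $|a^{-1}\rangle$. A step is a coin followed by the shift.

Random choices, and measurements that commute with the position, are coins that write to fresh workspace. The walker can also follow a path specified by its workspace, coherently and reversibly.

### B. Electric networks

Give the edges positive weights $w_e$, with total $W=\sum_e w_e$ and Laplacian $L_w$. A *flow* is a function on arcs with $f(a^{-1})=-f(a)$. Its *energy* is $\sum_{e\in E}|f(e)|^2/w_e$. The effective resistance $\rho_w(u,v)$ is the least energy of a unit flow from $u$ to $v$. The random walk with weights $w$ has commute time $2W\rho_w(u,v)$ [20]. We define
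$$
\kappa(G)^2=\max_{I\ \mathrm{independent}}\ \inf_{w>0}\ \max_{u,v\in I}\ W\rho_w(u,v). \tag{1}
$$
This vanishes exactly when $G$ is complete.

For a nonempty $B\subset V$ and a vector $\sigma\ge0$ on $V\setminus B$, put
$$\mathcal E_B(\sigma)=\sigma^{\mathsf T}\,(L_w|_{V\setminus B})^{-1}\sigma .$$
This is the least energy of a flow with sources $\sigma$ and arbitrary sinks in $B$. The inverse matrix has nonnegative entries, so $\mathcal E_B$ is increasing in $\sigma$.

Fix a vertex $o$. The *harmonic measure* $h_B$ is the distribution of the first vertex of $B$ visited by the random walk started at $o$.

### C. Szegedy's walk with ports

Give the non-loop arcs positive weights $c_a=c_{a^{-1}}$. We call their basis states *links*. At each vertex $y$ of a set $S$, add a stationary basis state $|y,\mathrm{port}\rangle$ of weight $\gamma>0$. A *Szegedy step* reflects, at each vertex $y$, about
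$$
\sum_{a:\ \mathrm{ter}(a)=y}\sqrt{c_a}\,|a\rangle+\mathbf 1_S(y)\sqrt\gamma\,|y,\mathrm{port}\rangle,
$$
and then applies the shift.

Let $\nu$ be a scalar, and let $f$ be a flow with net outflow $J_y$ at $y\in S$ and zero elsewhere. The step acts on amplitudes as
$$
\begin{aligned}
\text{link }a:&\quad \sqrt{c_a}\,\nu+\frac{f(a)}{\sqrt{c_a}}\ \longmapsto\ \sqrt{c_a}\,\nu+\frac{f(a)}{\sqrt{c_a}},\\
\text{port }y:&\quad \sqrt\gamma\,\nu+\frac{J_y}{\sqrt\gamma}\ \longmapsto\ \sqrt\gamma\,\nu-\frac{J_y}{\sqrt\gamma}.
\end{aligned}\tag{2}
$$
Indeed, the reflections fix the part proportional to $\nu$. They negate the flow part, and the shift restores its sign on the links.

## III. Quantum spatial regret minimization

### A. Problem setting

Arm $v$ has an unknown winning probability $q_v$ and a unitary oracle
$$
O_v|0\rangle=\sqrt{q_v}\,|1\rangle|\alpha_v\rangle+\sqrt{1-q_v}\,|0\rangle|\beta_v\rangle,
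$$
where $|\alpha_v\rangle$ and $|\beta_v\rangle$ are arbitrary unknown states. This covers the environment states of Refs. [5, 11]: one prepares the environment state and computes the reward.

The agent starts on the loop at $o$. A round consists of a coin, the shift, and a *pull*. At position $v$, the pull applies $O_v$, $O_v^{-1}$, or the identity to a workspace register, as selected by a control register. A *policy* is a sequence of coins, which may depend on $G$ and $T$.

Let $\Psi_t$ be the state after round $t$. Put $P_t(v)=\|\Pi_v\Psi_t\|^2$ and $\Delta_v=\max_uq_u-q_v$. The regret and its minimax value are
$$
R_T=\sum_{t=1}^T\sum_{v\in V}P_t(v)\Delta_v,\qquad
R^*(G,T)=\inf_{\rm policies}\ \sup_{\rm oracles}R_T. \tag{3}
$$
Here $P_t$ is the recommendation probability of Ref. [11]. Every round is charged, including those spent waiting or traveling. For an agent with a classical position, Eq. (3) is the expected regret of Refs. [7–9].

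Ties are allowed. By continuity, requiring a unique best arm would not change the supremum. We fix a best arm $v^*$.

### B. Proposed method

QSRM alternates between surveys of the graph and long *sessions*. During a session, the agent rests in a superposition of the arms that still appear tied. A weak Szegedy walk connects these arms and raises an *alarm* when the tie breaks.

Fix any $\kappa'>\kappa(G)$, and set
$$
m=\sqrt{\frac{\log T}{\log\log T}},\qquad r=\lfloor m^{1/10}\rfloor,\qquad \gamma=\frac1r,\qquad \mu=\frac m{\kappa'},
$$
$$
M=\lceil m/r^2\rceil,\qquad K=r^5,\qquad N=MK.
$$
The error parameter is $p=m^{-200}$ unless stated otherwise.

**Phases.** Replace the reward by a fair coin with probability $1/2$. The Grover operator $Q_v$ of this experiment uses two pulls. It rotates a plane containing the blank state $|0\rangle$ by the angle
$$\varphi_v=\arccos(1/2-q_v)\in[\pi/3,2\pi/3].$$
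Write $\varphi^*=\varphi_{v^*}$, and call $g_v=\varphi^*-\varphi_v$ the *gap* of $v$. Then $\Delta_v\le g_v$.

**Estimate$(\varepsilon)$.** The agent estimates the phase of its current arm to accuracy $\varepsilon$, with error probability $p$. Lemma 1 gives an implementation that barely disturbs a superposition of nearly tied arms.

**Look$(\lambda,\varepsilon)$.** For $k=\lfloor\log_2(1/\varepsilon)\rfloor,\dots,0$, run Estimate$(2^k\varepsilon)$ on fresh registers. Stop with the verdict *worse* as soon as a result is below $\lambda-3\cdot2^k\varepsilon$. If this never happens, the arm *survives*. The verdict is then *better* if the last result exceeds $\lambda+3\varepsilon$, and *equal* otherwise.

**Survey$(\lambda,\varepsilon)$.** Visit every arm and run Look. Return the set $S$ of survivors whose last result is within $3\varepsilon$ of the largest among the survivors, and move to a member of $S$. If no arm survives, switch to Fallback.

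**Fallback.** For the rest of the horizon, use successive elimination. In phase $k$, visit the remaining arms and run Estimate$(2^{-k})$ with $p=T^{-2}$. Discard the arms whose result is more than $2^{1-k}$ below the largest.

**Audit$(S,\varepsilon)$.** This is a Zeno test [17] that no best arm has been omitted from $S$. Put $\varepsilon'=m^9\varepsilon$ and $K'=\lceil m^6\rceil$, and use $p=T^{-4}$. Obtain $\lambda'$ from Estimate$(\varepsilon')$. For each $v\notin S$, prepare a qubit in $|0\rangle$ and repeat the following $K'$ times:

1. Rotate the qubit by $\pi/(2K')$.
2. Controlled on $|1\rangle$, walk to $v$ and run Look$(\lambda',\varepsilon')$. If $v$ survives, run Look backward and walk back.

Switch to Fallback if a verdict is *worse*, if the registers of a reversed Look are not blank, or if the qubit is finally found in $|1\rangle$.

**The network.** Let $F$ be the set returned by the second survey. Choose one vertex from each component of the subgraph induced by $F$. These vertices are independent, so Eq. (1) gives weights of total $1$ under which their mutual resistances are below $\kappa'^2$. Add a sufficiently large constant to the weights of the edges inside $F$. We obtain weights $w$ with
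$$
\sum_{e\not\subset F}w_e\le1,\qquad \rho_w(u,v)\le\kappa'^2\quad(u,v\in F). \tag{4}
$$
All sessions use this network, with $c_a=w_a/\mu$. A session with set $S$ starts in the state $\sum_{y\in S}\sqrt{\pi_y}\,|y\rangle$, where $|y\rangle$ rests at $y$ and
$$
\pi_y=\frac{h_S(y)+n^{-2}}{1+|S|n^{-2}}. \tag{5}
$$

**Test$(\lambda,\varepsilon)$.** Each $y\in S$ carries one *rest* state, $N$ *slices*, and $M$ *buffers*. Fix $y_0\in S$ and define
$$
P|y\rangle=\frac1{\sqrt{\pi_y}}\Big(\sqrt\gamma\sum_{i=1}^M|y,\text{buffer }i\rangle+\delta_{yy_0}\sum_a\sqrt{c_a}\,|a\rangle\Big).
$$
The test begins with the isometry
$$
|y\rangle\mapsto b_y|y,\text{rest}\rangle+\frac1{\sqrt{2N}}\Big(\sum_{k=1}^N|y,\text{slice }k\rangle+P|y\rangle\Big),\qquad b_y^2=\frac12-\frac{\|P|y\rangle\|^2}{2N}. \tag{6}
$$
Only the link amplitude has to travel during this preparation.

Next come $K$ batches. A batch consists of $M$ Szegedy steps, the $i$th of which uses the buffers numbered $i$ as ports. At the end of batch $k$, the rest, slice, and buffer amplitudes at $y$ run Look$(\lambda,\varepsilon)$ coherently and act as follows.

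- On *worse*, raise the alarm at once.
- On *better*, negate the buffers.
- On *equal*, reflect each pair consisting of buffer $i$ and slice $(k-1)M+i$ about $\sqrt\gamma\,|\text{buffer}\rangle+\sqrt{\pi_y}\,|\text{slice}\rangle$.

Look is then run backward. Meanwhile, the link amplitude is *parked*: it visits the arms of $S$ in a fixed order, runs Look, waits at the first survivor, and retraces these operations. Waiting makes all branches finish together. The alarm is raised if parking finds no survivor or if the scratch registers are not blank at the end.

Finally, undo the preparation and raise the alarm unless the state lies in $\mathrm{span}\{|y\rangle:y\in S\}$. Run one more Look and raise the alarm unless the verdict is *equal*. Reverse this Look and check its registers as before. Throughout the test, only the presence of an alarm is measured.

> **Algorithm 1: Quantum Spatial Regret Minimization**
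>
> Draw $U$ uniformly from $[0,1]$. In epoch $j=1,2,\dots$, put $\varepsilon_j=r^{U-j}$ and do the following.
>
> 1. Obtain $\lambda_j$ from Estimate$(\varepsilon_j)$ at the current position.
> 2. If a session is running, run Test$(\lambda_j,\varepsilon_j)$. An alarm ends the session.
> 3. If no session is now running, obtain $S$ from Survey$(\lambda_j,\varepsilon_j)$. If the last $r^2$ surveys returned this same set and were all made after the previous session (if any) ended, run Audit$(S,\varepsilon_j)$ and start a session with set $S$.

## IV. Minimax regret for arbitrary graphs

The first theorem applies to all policies.

**Theorem 1.** *For every connected non-complete graph $G$,*
$$
\liminf_{T\to\infty}\frac{R^*(G,T)}{\sqrt{\log T/\log\log T}}\ \ge\ \frac{\kappa(G)}{14}.
$$

The proof is given in Appendix A. The second theorem shows that QSRM attains this order.

**Theorem 2.** *There is a universal constant $C_0$ such that, for every connected graph $G$,*
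$$
\limsup_{T\to\infty}\frac{R^*(G,T)}{\sqrt{\log T/\log\log T}}\ \le\ C_0\,\kappa(G).
$$

The proof is given in Appendix B.

The rate can be understood as follows. Suppose that the arms of an independent set are tied and all other arms are bad. At each scale of precision, the agent sends some total weight $X$ across the edges. If the tie breaks at that scale, the agent pays about $\kappa^2/X$ to reach the winner. There are about $m^2$ well-separated scales. The two costs $m^2X$ and $\kappa^2/X$ balance at $\kappa m$.

A tie can break up to $n-1$ times, so it is not enough to pay $\kappa^2/X$ for each break. This is the reason for Eq. (5). Harmonic measures on nested sets are successive orthogonal projections in the energy norm. The energies of all the breaks therefore add up to at most one effective resistance.

## V. Examples for complete bipartite and other graphs

Let $\alpha(G)$ be the independence number of $G$.

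**Corollary 3.** *Every connected non-complete graph satisfies*
$$
\max\{\alpha(G),\ \mathrm{diam}(G)^2\}\le\kappa(G)^2\le2\,\alpha(G)\,\mathrm{diam}(G)^2 .
$$
*The coefficient in Theorems 1 and 2 takes the following values.*

| Non-complete graph on $n$ vertices | $\kappa(G)$ |
|---|---|
| Complete graph minus one edge | $\Theta(1)$ |
| Random graph $G(n,1/2)$, with high probability | $\Theta(\sqrt{\log n})$ |
| Complete bipartite graph $K_{a,b}$ | $\sqrt{2\max\{a,b\}}$ |
| Torus of fixed dimension $d\ge3$ | $\Theta(\sqrt n)$ |
| Two-dimensional square torus of even side | $\Theta(\sqrt{n\log n})$ |
| Path or cycle | $\Theta(n)$ |

The derivation is given in Appendix C.

For QSBAI, the bipartite constraint halves the recommendation probability and preserves the order of the running time [11]. With exploitation, it changes the order of the optimal performance. The ratio $R^*(G,T)/m$ tends to zero on a complete graph, whereas it has order $\sqrt n$ on a complete bipartite graph with $n\ge3$.

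## VI. Discussions

The theorems settle the comparison with more restricted agents at long horizons. On any graph, a classical agent has minimax regret $\Omega(\sqrt{nT})$ [3]. A quantum agent with a classical position has minimax regret $\Omega(n\log(1+T/n))$ [8]. QSRM improves on both for every fixed graph. Equation (1) also identifies the classical Markov chains that are worth quantizing: those that minimize commute times among the separated groups of good arms.

The results are asymptotic. The constants are universal, but the horizon at which the bounds take effect depends on $G$ and is extremely large in our proof. We do not determine the regret when $n$ and $T$ grow together, nor the exact leading constant. For complete graphs, which impose no spatial constraint, Theorem 2 asserts only that the regret is $o(m)$.

The policy also knows $T$ and keeps spatial coherence throughout a session. How the regret depends on a finite coherence time remains open.

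## VII. Conclusions

We have incorporated exploitation into quantum-walk bandits and determined their long-horizon minimax regret on every connected non-complete graph, up to universal constants. The horizon enters through $\sqrt{\log T/\log\log T}$. The graph enters through the square root of an optimized commute time on its independent sets.

## Appendix A: Proof of Theorem 1

Let $I$ attain the maximum in Eq. (1), and write $\kappa=\kappa(G)$. Then $|I|\ge2$, and $\kappa^2\ge4$ by Corollary 3. Fix a policy with worst-case regret $R$. We may assume $R\le\sqrt{\log T}$, since otherwise the bound holds for large $T$. Put $\bar R=4R+1$ and $\eta=1/(6n^{3/2})$.

**Instances.** All oracles rotate the reward qubit. In the *tied instance*, the angle is $\pi/4$ on $I$ and $0$ elsewhere. In the instance $(v,\theta)$, where $v\in I$ and $0<\theta\le\eta$, the angle at $v$ is raised to $\pi/4+\theta$. Every other arm $x$ then has $\Delta_x\ge\frac12\sin2\theta\ge\theta/2$.

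In all these instances, the arms outside $I$ have $\Delta_x\ge1/2$. Every non-loop arc has an endpoint outside $I$. The weight on such arcs after the shift of round $t$ is therefore at most $P_t(V\setminus I)+P_{t-1}(V\setminus I)$. Summing over $t$ gives
$$
\sum_{t=1}^T(\text{weight on non-loop arcs in round }t)\le\bar R. \tag{A1}
$$

**One time window.** Let $\Lambda=1+\lceil2\bar R/\eta^3\rceil$, and consider a window $(s,\Lambda s]$ with $s\ge1$ and $\Lambda s\le T$. In the tied instance, let $x_e$ be the weight on the two arcs of $e$, summed over this window. Put $X=\sum_ex_e$. We claim that
$$
X\ge\frac{\kappa^2}{22\bar R}. \tag{A2}
$$

Fix $v\in I$ and take $\theta=\eta/s$. Write $\Psi_t$ for the state in the tied instance and $\tilde\Psi_t$ for the state in $(v,\theta)$. The two pulls differ in norm by at most $\theta$, so $\|\Psi_s-\tilde\Psi_s\|\le\eta$.

The regret in $(v,\theta)$ is at most $R$. Hence some round $t_v$ in the window satisfies
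$$1-\|\Pi_v\tilde\Psi_{t_v}\|^2\le\frac{2R}{\theta(\Lambda-1)s}\le\eta^2.$$
Define the local overlaps $\chi_t(x)=\operatorname{Re}\langle\Psi_t|\Pi_x|\tilde\Psi_t\rangle$. By the Cauchy–Schwarz inequality,
$$
\sum_x|\chi_s(x)-P_s(x)|\le\eta,\qquad\sum_{x\ne v}|\chi_{t_v}(x)|\le\eta, \tag{A3}
$$
where $P_s$ refers to the tied instance.

Coins preserve every local overlap. Pulls preserve it at each $x\ne v$, because the oracles agree there. Let $\Psi'_t$ and $\tilde\Psi'_t$ be the states just after the shift, and let $\Pi_a$ project onto the arc $a$. Define a flow by
$$
f_v(a)=\sum_{s<t\le t_v}\operatorname{Re}\langle\Psi'_t|\Pi_a-\Pi_{a^{-1}}|\tilde\Psi'_t\rangle .
$$
Its net outflow at $x\ne v$ is $\chi_s(x)-\chi_{t_v}(x)$. Net outflows sum to zero, so by Eq. (A3) the vector of net outflows is within $\ell^1$-distance $4\eta$ of $P_s-\delta_v$.

Let $\tilde x_e$ be the analogue of $x_e$ in $(v,\theta)$. Cauchy–Schwarz and Eq. (A1) give
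$$
f_v(e)^2\le x_e\tilde x_e,\qquad \sum_e\tilde x_e\le\bar R. \tag{A4}
$$

For distinct $u,v\in I$, the net outflows of $f_v-f_u$ are within $8\eta$ of $\delta_u-\delta_v$. In particular, $X>0$. Choose the weights $w_e=x_e+X/|E|$, whose total is $2X$. By Eq. (A4), each $f_v$ has energy at most $\bar R$.

The error in the net outflows can be removed by a flow on a spanning tree that carries at most $4\eta$ on each edge. Its energy is at most $16\eta^2n|E|/X\le8\eta^2n^3/X$. Consequently,
$$
\kappa^2\le2X\max_{u,v\in I}\rho_w(u,v)\le2X\Big(2\sqrt{\bar R}+\sqrt{8\eta^2n^3/X}\Big)^2\le16\bar RX+1.
$$
Since $\kappa^2\ge4$, this proves Eq. (A2).

**All windows.** The windows $(\Lambda^i,\Lambda^{i+1}]$ are disjoint, and $\lfloor\log T/\log\Lambda\rfloor\ge(2-o(1))m^2$ of them fit in the horizon. Summing Eq. (A2) over them and using Eq. (A1), we obtain
$$\bar R^2\ge(1-o(1))\,\kappa^2m^2/11.$$
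Since $4\sqrt{11}<14$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

Throughout this appendix, $T\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $G$ and $\kappa'$, but are uniform over the oracles. The constants $C_0$ and $C_1$ are universal. There are finitely many choices of $F$ and $S$, so $w_e$ and $\pi_y$ are bounded above and away from zero.

Epoch $j$ lasts at least $1/\varepsilon_j$ rounds. It therefore suffices to bound the regret of the first
$$j_{\max}=\lceil\log T/\log r\rceil+1=(20+o(1))m^2$$
epochs, together with that of Fallback. We use $\log T\le m^3$ and $m/N=O(r^{-3})$ repeatedly.

### 1. Elementary procedures

**Lemma 1.** *For $\varepsilon\le1$ and $p\le1/8$, Estimate$(\varepsilon)$ can be implemented in $\Theta(\varepsilon^{-1}\log(1/p))$ rounds with the following properties.*

*(a) At arm $y$, its result $\lambda$ satisfies $\Pr[|\lambda-\varphi_y|>x\varepsilon]\le px^{-3}$ for all $x\ge1$.*

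*(b) It maps $|y\rangle$ to $|y\rangle|\mathrm{rec}_y\rangle$, where the record includes all registers used, and*
$$\|\mathrm{rec}_y-\mathrm{rec}_{y'}\|\le O\big(|\varphi_y-\varphi_{y'}|\,\varepsilon^{-1}\log(1/p)\big)+2\sqrt p .$$

*Proof.* Phase estimation with $O(1/\varepsilon)$ calls has error above $x\varepsilon$ with probability at most $1/(8x)$ [21]. Run it $2k-1$ times on the same target register, where $k=\lceil\log_2(1/p)\rceil\ge3$, and take the median of the absolute values. On either eigenvector of $Q_y$ the runs are independent. The tail is therefore at most $2^{2k}(8x)^{-k}\le px^{-3}$.

Then restore the target by alternating measurements, as in Ref. [22]. Repeat $k+1$ times: record whether the target is $|0\rangle$, and apply $Q_y$ if it is not. Each application returns it to $|0\rangle$ with probability $\sin^2\varphi_y\ge3/4$. The unrestored part thus has norm at most $\sqrt p$.

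In the basis formed by $|0\rangle$ and its orthogonal complement in the invariant plane, the circuit depends on $y$ only through rotations by $\varphi_y$. The restored part is therefore Lipschitz in $\varphi_y$, with constant at most the number of calls. ∎

Relative to $(\lambda,\varepsilon)$, put $\Gamma=\varepsilon+\max\{0,\varphi^*-\lambda\}$. Call an arm $v$

- *central* if $|\varphi_v-\lambda|\le2\varepsilon$,
- *high* if $\varphi_v>\lambda+4\varepsilon$,
- *low* if $\varphi_v<\lambda-4\varepsilon$,
- *far* if $g_v\ge10\Gamma$.

Every far arm is low.

**Lemma 2.** *(a) Except with probability $O(p\log T)$, Look returns equal, better, and worse at central, high, and low arms, respectively, and an arm with $\varphi_v\ge\lambda-2\varepsilon$ survives.*

*(b) A far arm survives with probability at most $p(10\varepsilon/g_v)^3$. The expected regret of Look there is $O(\log(1/p))$. This includes a wait of $O(\varepsilon^{-1}\log(1/p))$ rounds after survival and the backward run.*

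*Proof.* Part (a) holds whenever all the estimates are accurate.

A far arm has $\lambda-\varphi_v\ge0.9g_v$. Every stage of accuracy at most $g_v/5$ therefore stops with probability at least $1-p$. There are at least $1+\log_2(g_v/(10\varepsilon))$ such stages, which gives the survival bound. Stage lengths double, so the expected duration, including the wait, is $O(g_v^{-1}\log(1/p))$.

The position in each round is determined by results recorded earlier, and these records are not altered in the forward run. Between the forward and backward runs, we apply only contractions controlled by the records. These cannot increase the weight of any value of the records. Hence the backward run costs no more than the forward run. The same argument applies to parking. ∎

If $\lambda\le\varphi^*+\varepsilon$ and all estimates are accurate, a survey returns a set with
$$
\{v:g_v\le\varepsilon\}\subset S\subset\{v:g_v\le5\varepsilon\}. \tag{B1}
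$$
A *fault* is an inaccurate estimate in a survey, or an epoch with $\lambda_j>\varphi^*+\varepsilon_j$. The probability of any fault is at most $m^{-100}$.

Fallback has regret $O(\log T)$. It makes $O(\log T)$ tours. Except with probability $O(T^{-2}\log T)$, it keeps $v^*$ and discards each inferior arm $v$ after $O(g_v^{-1}\log T)$ rounds of estimation there.

Suppose that $v^*\notin S$ in an audit and that $\lambda'$ is accurate. Then $v^*$ survives each Look except with probability $O(T^{-4}\log T)$. Its qubit is rotated to $|1\rangle$, and the audit passes with probability at most $T^{-3}$.

We stop the analysis if some $\lambda'$ is inaccurate or an audit passes with $v^*\notin S$. This has total probability at most $T^{-2}$ and accounts for regret $o(1)$. From now on, **every session has $v^*\in S$**.

### 2. The test

Fix $\lambda$. Let $C\neq\emptyset$ be the set of central arms in $S$, and let $B$ be the set of high arms in $S$. For an input $z$ supported on $C$, let $Hz$ be the unnormalized output of Test when no alarm occurs. Write $s_C=\sum_{y\in C}\sqrt{\pi_y}\,|y\rangle$.

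We treat the verdicts in Lemma 2(a) as certain. Parking then acts as the identity, because a central arm survives. This changes the states between batches by less than $m^{-90}\|z\|$. By Lemma 2(b), a test has regret $O(N)$ at far arms on any unit input. Errors of this size thus have total effect $o(1)$ below. We call them *negligible* and omit them.

**Lemma 3.** *There is a positive semidefinite quadratic form $D(z)=O(m)\|z\|^2$ with the following properties.*

*(a) If $B\ne\emptyset$, then*
$$\|Hz\|\le2\sqrt{D(z)/N},\qquad D(s_C)\le2\mu\,\mathcal E_B(\pi\mathbf 1_C)+o(m).$$

*(b) If all arms of $S\setminus C$ are low, then*
$$\|Hz-\nu s_C\|\le2\sqrt{D(z)/N},\qquad\nu=\frac{\langle s_C,z\rangle}{\pi(C)+\gamma|S\setminus C|}.$$
*In this case $D(s_C)=O(m\gamma^2)$, and $D(s_C)=0$ if $C=S$.*

*(c) If $g_v\le5/r$ on $F$, the regret incurred at far arms is at most*
$$
6D(z)+\frac{3|z_{y_0}|^2}{\mu\,\pi_{y_0}}+O(m\gamma^2)\|z\|^2. \tag{B2}
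$$
*The last term is absent if $S$ contains no far arm.*

*Proof.* We first find a vector $\omega(z)$ on the links and buffers that every batch reproduces when the slices at $y$ have amplitude $z_y$. Give the links and buffers the amplitudes on the left of Eq. (2). After $M$ steps, every buffer holds $\sqrt\gamma\,\nu-J_y/\sqrt\gamma$. The end of the batch must restore it to $\sqrt\gamma\,\nu+J_y/\sqrt\gamma$.

At $y\in C$, the reflection does this when
$$
J_y=\sqrt{\pi_y}\,z_y-\pi_y\nu. \tag{B3}
$$
The processed slice then holds $z'_y=2\sqrt{\pi_y}\,\nu-z_y$.

At $y\notin C$, the incoming slice is empty. Let $p_=$ and $p_+$ be the probabilities of the verdicts *equal* and *better*. Projecting the reversed Look onto blank registers averages the operations over the verdicts. The buffer is therefore multiplied by
$$x_y=p_=\frac{\gamma-\pi_y}{\gamma+\pi_y}-p_+\in[-1,0].$$
The required condition is
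$$
(1+x_y)J_y=-(1-x_y)\gamma\nu. \tag{B4}
$$

We solve Eqs. (B3) and (B4) together with $\sum_yJ_y=0$. Let $B'=\{y\in S\setminus C:x_y=-1\}$, which contains $B$.

- If $B'\ne\emptyset$, take $\nu=0$ and the least-energy flow with sources $\sqrt{\pi_y}z_y$ and sinks in $B'$.
- Otherwise, put $\gamma_y=\gamma(1-x_y)/(1+x_y)$ and take
$$\nu=\frac{\langle s_C,z\rangle}{\pi(C)+\sum_{y\in S\setminus C}\gamma_y},\qquad J_y=-\gamma_y\nu\quad(y\in S\setminus C).$$
Use the least-energy flow with these net outflows. At a low arm, $\gamma_y=\gamma$.

In both cases $\omega$ is linear in $z$, and $|\nu|,|J_y|=O(\|z\|)$. Define
$$D(z)=\|\omega(z)-Pz\|^2.$$

The flow part of $\omega$ on the links has squared norm $2\mu$ times the energy. Per unit $\|z\|^2$, its other link part has squared norm $O(1/\mu)$, and its buffers have squared norm $O(M/\gamma)=o(m)$. Also $\|P\|^2=O(M\gamma)$. This gives the general bound on $D$ and the bound on $D(s_C)$ in (a).

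For $z=s_C$ in (b), we have $\nu=1-O(\gamma)$ and $J_y=O(\gamma)$. Hence $D(s_C)=O(m\gamma^2+M\gamma)=O(m\gamma^2)$. If $C=S$, then $\nu=1$, $J=0$, and $\omega(s_C)=Ps_C$.

Now compare the actual run with a reference run in which $Pz$ in Eq. (6) is replaced by $\omega(z)$. Evolution without an alarm is a contraction, so the two states stay within $\sqrt{D(z)/(2N)}$ of each other.

In cases (a) and (b), the reference run ends with slices $z'$ supported on $C$, and its other amplitudes are unchanged. Since $P^\dagger P$ is diagonal, the adjoint of Eq. (6) maps this state to
$$
\frac{z+z'}2+\frac{P^\dagger(\omega(z)-Pz)}{2N}=\nu s_C+\frac{P^\dagger(\omega(z)-Pz)}{2N}.
$$
The final Look is a contraction that fixes $s_C$. The bounds on $Hz$ follow.

For (c), the actual link vector is within $2\sqrt{D(z)/(2N)}$ of
$$\frac{z_{y_0}}{\sqrt{2N\pi_{y_0}}}\sum_a\sqrt{c_a}\,|a\rangle.$$
Equation (4) and the assumption on $F$ give $\sum_ac_a\Delta_{\mathrm{ter}(a)}\le(2+o(1))/\mu$. Over the $N$ Szegedy steps, the links therefore cost at most
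$$4D(z)+(2+o(1))\frac{|z_{y_0}|^2}{\mu\pi_{y_0}}.$$

At a far arm of $S$, the reference run has no rest or slice amplitude, and each buffer has modulus at most $2\sqrt\gamma|\nu|/\sqrt{2N}$. The non-link amplitudes at such arms cost at most $D(z)+O(M\gamma)\|z\|^2$ over these steps.

Each Look, parking operation, and transport costs $O(\log m)$ at far arms per unit of the weights just estimated. There are $O(K)$ such operations, and $K\log m=o(N)$. This proves Eq. (B2). ∎

### 3. Regret at arms that are nearly best

Write $\Gamma_j$ for the value of $\Gamma$ in epoch $j$. If epoch $j$ contains a survey, let $Y_j$ be the largest gap in the returned set. Otherwise, let $Y_j$ be distributed as the gap of the position at the end of the epoch. Put $Y_0=g_o$. Variables left undefined by Fallback or by stopping the analysis are set to zero.

The *near regret* of epoch $j$ consists of

- the regret of its initial Estimate,
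- the regret of its test and survey at arms that are not far,
- the regret of its audit at arms with $g_v\le20Y_j$.

All other regret outside Fallback is called *far regret*.

**Lemma 4.** *The total expected near regret is $O(r^8)=o(m)$.*

*Proof.* Let $a_j=\mathbb E[(Y_j/\varepsilon_j)^2]$. The initial Estimate does not move the agent, so its position $y$ and the result $\lambda_j$ have a joint distribution. Lemma 1(a) gives
$$
\mathbb E[(\Gamma_j/\varepsilon_j)^2]=O(1+r^2a_{j-1}). \tag{B5}
$$
The same expectation, restricted to $|\lambda_j-\varphi_y|>\varepsilon_j$, is $O(p)(1+r^2a_{j-1})$.

The arm that determines $Y_j$ has survived a Look. By Lemma 2(b), far arms contribute $O(1)$ to $a_j$. All other arms have gap below $10\Gamma_j$, which is at most $60\varepsilon_j$ when $\lambda_j\ge\varphi^*-5\varepsilon_j$.

If $\lambda_j<\varphi^*-5\varepsilon_j$, then $v^*$ is high. By Lemma 3(a), a test raises the alarm on the central part of its input, except with relative weight $O(r^{-3})$. The noncentral part is covered by the restricted form of Eq. (B5). The survey that follows an alarm, or that runs outside a session, gives $Y_j\le5\varepsilon_j$ except with probability $m^{-100}$. Therefore
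$$a_j\le O(1)+O(r^{-3})(1+r^2a_{j-1}).$$
Since $a_0=O(1)$, we have $a_j=O(1)$ for every $j$.

Thus $Y_{j-1}$, $Y_j$, and $\Gamma_j$ all have second moment $O(r^2\varepsilon_j^2)$. Tests and audits occur only when $j\ge r^2$, at which point $1/\varepsilon_j$ exceeds every fixed power of $m$. An epoch therefore lasts $O(r^6/\varepsilon_j)$ rounds. By Markov's inequality, the near regret is at most
$$
O(r^8)\sum_{v:\,g_v>0}\ \sum_j\min\Big\{\frac{g_v}{\varepsilon_j},\frac{\varepsilon_j}{g_v}\Big\}=O(r^8).\qquad∎
$$

### 4. Telescoping of the energy

For a set $B\ni v^*$, define
$$\Phi(B)=(h_B-\delta_{v^*})^{\mathsf T}L_w^+(h_B-\delta_{v^*}),$$
where $L_w^+$ is the pseudoinverse. By convexity and Eq. (4), $0\le\Phi(B)\le\kappa'^2$ for $B\subset F$.

**Lemma 5.** *If $v^*\in B\subset B'\subset S$, then*
$$\mathcal E_B(h_S\mathbf 1_{B'\setminus B})\le\Phi(B')-\Phi(B).$$

*Proof.* Let $\sigma=h_{B'}\mathbf 1_{B'\setminus B}$. Let $\phi$ vanish on $B$ and satisfy $L_w\phi=\sigma$ outside $B$. Current injected at a vertex enters $B$ according to the hitting distribution from that vertex. The strong Markov property therefore gives $L_w\phi=h_{B'}-h_B$.

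The vector $h_B-\delta_{v^*}$ is supported on $B$, so $\phi^{\mathsf T}(h_B-\delta_{v^*})=0$. Expanding the square yields
$$\Phi(B')-\Phi(B)=\phi^{\mathsf T}L_w\phi=\mathcal E_B(\sigma).$$
Finally, $h_S\le h_{B'}$ on $B'$, and $\mathcal E_B$ is increasing. ∎

### 5. One session

Call epoch $j$ *critical* if some difference $|\varphi_u-\varphi_v|$ lies in $[\varepsilon_j/\log^2m,\ 10\varepsilon_j]$. Each pair of arms makes at most one epoch critical. It does so with probability $O(\log\log m/\log r)=o(1)$ over $U$.

In a noncritical epoch, the arms split into *clusters*. Differences are below $\varepsilon_j/\log^2m$ within a cluster and above $10\varepsilon_j$ between clusters. For every $j$ put $V_j=\{v:g_v\le\varepsilon_j\}$. In a noncritical epoch this is the top cluster.

Let $d_j$ be the largest difference within a cluster, and let $\delta_j=O(d_j\varepsilon_j^{-1}\log m)$ be the corresponding term in Lemma 1(b). Summing a geometric series for each pair of arms gives
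$$
\sum_{j\text{ noncritical}}\delta_j^2=O(1/\log^2m)=o(1). \tag{B6}
$$

**Lemma 6.** *Consider a session with set $S$ that starts in epoch $j_0$ with no earlier fault. Let $j_1$ be the first epoch $j\ge j_0$ with $V_j\ne S$, or $j_{\max}+1$ if there is none. Conditionally on the past, the following hold.*

*(a) The expected far regret of the session is $O(m)$.*

*(b) With probability $1-o(1)$, no alarm occurs before the first epoch $j\ge j_0$ that is critical or equals $j_1$.*

*(c) If no epoch is critical, and $\ell$ is the expected number of tests in the session, its expected far regret is at most*
$$
C_1\mu\Big(\Phi(S)-\Phi(V_{j_1+r^2-1})+\frac{\kappa'^2}{n^2}\Big)+\frac{18\ell}\mu+o(m).
$$

*Proof.* By Eq. (B1), $V_j\subset S\subset F$ for $j\ge j_0$, and the assumption of Lemma 3(c) holds. Let $\psi_j$ be the unnormalized state after epoch $j$ on the event that no alarm has occurred. It includes the records of the initial Estimates. Decompose it as
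$$\psi_j=s_{V_j}\otimes\chi_j+\xi_j,$$
where $\xi_j$ is orthogonal to $s_{V_j}$ in the first factor.

Let $D_j$ be the sum of $D(z)$ over an orthonormal basis of records with definite $\lambda_j$, where $z$ is the corresponding input of the test. Components with $|\lambda_j-\varphi_y|>\varepsilon_j$ are negligible. We always have $D_j=O(m)$.

*A recursion.* Suppose that $j-1$ and $j$ are noncritical. Then $V_{j-1}$ is a union of clusters of epoch $j$. By Lemma 1(b), the state after the initial Estimate is within $\|\xi_{j-1}\|+\delta_j$ of
$$
\sum_{C\subset V_{j-1}}s_C\otimes\chi_{j-1}\otimes\mathrm{rec}_C, \tag{B7}
$$
where $\mathrm{rec}_C$ is the record of one member of the cluster $C$.

Different clusters give disjoint ranges of $\lambda_j$. In the range belonging to $C$, the central set is exactly $C$, and every other arm is high or low. Lemma 3 therefore gives
$$
D_j\le2\|\chi_{j-1}\|^2\sum_{C\subset V_{j-1}}D(s_C)+O(m)\big(\|\xi_{j-1}\|^2+\delta_j^2\big),
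\qquad\|\xi_j\|^2\le\frac{4D_j}N. \tag{B8}
$$
The second inequality holds because the limiting output in Lemma 3 is zero for a lower cluster and a multiple of $s_{V_j}$ for the top cluster.

Since $m/N=o(1)$, summing Eq. (B8) and using Eq. (B6) gives
$$
\sum_jD_j\le3\sum_j\|\chi_{j-1}\|^2\sum_{C\subset V_{j-1}}D(s_C)+o(m)+O(m)\cdot\#\{\text{critical epochs}\}. \tag{B9}
$$
The sum on the right runs over the epochs to which Eq. (B8) applies. We used that $\xi_{j_0}=0$ unless $j_0$ is critical.

*Before the tie breaks.* In the epochs considered in (b), the only cluster in $S$ is $S$ itself. We have $D(s_S)=0$ and $Hs_S=s_S$, so the vector (B7) raises no alarm. Equations (B6) and (B8) give $\sum_j\|\xi_j\|^2=o(1)$ over these epochs. The total alarm probability is at most $\sum_j(\|\xi_{j-1}\|+\delta_j)^2=o(1)$. This proves (b).

*After the tie breaks.* Let $j\ge j_1$ be noncritical. On a lower cluster, $\|H\|^2=O(r^{-3})$. On the top cluster, Lemma 3(b) bounds $\|Hz\|$ by $(1+\gamma)^{-1}+o(\gamma)$ for the unit vector along $s_{V_j}$. It bounds $\|Hz\|$ by $O(r^{-3/2})$ for unit vectors orthogonal to it. By Cauchy–Schwarz,
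$$
\|\psi_j\|^2\le(1-\gamma)\|\psi_{j-1}\|^2. \tag{B10}
$$

It follows that $\sum_{j\ge j_1}\|\psi_{j-1}\|^2=O(1/\gamma)$. The top clusters in Eq. (B9) thus contribute $O(m\gamma)=o(m)$. So does the last term of Eq. (B2), which is absent before $j_1$.

Each arm belongs to at most one of the lower clusters in Eq. (B9), so these contribute $O(m)$. The middle term of Eq. (B2) is $O(1/m)$ in each of $O(m^2)$ epochs. This proves (a).

*The sharp bound.* Assume that no epoch is critical. Then $\|\xi_j\|=o(1)$ uniformly. We claim that $\|\psi_j\|^2\le\pi(V_j)+o(1)$. The norm never increases, so only the at most $n$ epochs in which $V_j$ changes need checking. In such an epoch, Lemma 3(a) gives
$$\|\psi_j\|\le\|\mathbf 1_{V_j}\psi_{j-1}\|+o(1)\le\sqrt{\pi(V_j)}\,\|\chi_{j-1}\|+o(1).$$
Since $\pi(V_{j-1})\|\chi_{j-1}\|^2\le\|\psi_{j-1}\|^2$, the claim follows by induction. In particular, $\|\chi_j\|\le1+o(1)$.

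By Eq. (B10), lower clusters that leave in epochs $j\ge j_1+r^2$ contribute $o(m)$ to Eq. (B9). For each earlier lower cluster $C$, let $B_C$ be the set of arms of $S$ above it. Lemma 3(a) and Eqs. (4) and (5) give
$$
D(s_C)\le4\mu\,\mathcal E_{B_C}(h_S\mathbf 1_C)+4\mu\kappa'^2\frac{|C|^2}{n^4}+o(m).
$$
Removing these clusters in increasing order of phase gives a nested chain from $S$ to $V_{j_1+r^2-1}$. By Lemma 5, the energies sum to at most $\Phi(S)-\Phi(V_{j_1+r^2-1})$. Also $\sum_C|C|^2\le n^2$. Together with Eq. (B9), this bounds the first term of Eq. (B2) as required.

Finally, the weight of $y_0$ in $\psi_{j-1}$ is at most $2\pi_{y_0}\|\chi_{j-1}\|^2+2\|\xi_{j-1}\|^2\le3\pi_{y_0}$. The middle term of Eq. (B2) is therefore at most $9/\mu$ per epoch. By (b), each test up to epoch $j_1$ takes place with probability at least $1/2$, so these epochs contribute at most $18\ell/\mu$. Later epochs contribute $O(1/(\gamma\mu))=o(1)$ by Eq. (B10). This proves (c). ∎

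### 6. Summation

**Faults, audits, and Fallback.** Given any history, the expected far regret of an epoch is $O(m^9)$. For tests and surveys, this follows from Lemma 2(b). In an audit, travel and Looks at arms that are far relative to $(\lambda',\varepsilon')$ cost $O(K'\log T)$. Any other arm with $g_v>20Y_j$ has $g_v<10Y_j+20\varepsilon'$, hence $g_v<40\varepsilon'$, and the audit lasts $O(1/\varepsilon_j)$ rounds. The far regret after a fault therefore has expectation $o(1)$.

Without a fault, each arm tested by an audit has $g_v>\varepsilon_{j-r^2+1}$ by Eq. (B1). It is thus far relative to $(\lambda',\varepsilon')$, and each repetition removes the $|1\rangle$ component of its qubit, up to a negligible error. The total weight sent to such arms is $O(1/K')$, and so is the probability of Fallback. Audits and Fallback together cost $O(j_{\max}\log T/K')+o(1)=o(1)$, apart from near regret.

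**Numbers of sessions and surveys.** There are $O(1)$ epochs that are critical or in which $V_j$ changes. By Lemma 6(b), a session starts in or reaches one of them, or runs to the end, with probability $1-o(1)$. The expected number of sessions is therefore $O(1)$. It is at most $(1+o(1))n$ if no epoch is critical.

By Eq. (B1), the set returned by surveys changes at most $n$ times before a fault. The expected number of surveys is thus $O(r^2)$. Surveys and session preparations have total far regret $O(r^2\log m)=o(m)$.

**Sessions.** Values of $U$ that produce a critical epoch have probability $o(1)$. By Lemma 6(a), they contribute $o(m)$.

Fix any other value of $U$. The sets of successive sessions are nested. Let $S^+$ be the set of the session after the one with set $S$, and put $S^+=\{v^*\}$ if there is none or a fault intervenes. By Lemma 6(b) and the waiting rule in Algorithm 1, we have $S^+\subset V_{j_1+r^2-1}$ with probability $1-o(1)$. Since $\Phi$ is monotone by Lemma 5,
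$$
\Phi(S)-\Phi(V_{j_1+r^2-1})\le(1+o(1))\,\mathbb E[\Phi(S)-\Phi(S^+)].
$$
The differences on the right telescope over the sessions to at most $\kappa'^2$. The total number of tests is at most $j_{\max}$. Lemmas 4 and 6(c) now give
$$
R_T\le3C_1\mu\kappa'^2+\frac{18j_{\max}}\mu+o(m)=\big(3C_1+360+o(1)\big)\,\kappa'm,
$$
uniformly over the oracles. Letting $\kappa'$ decrease to $\kappa(G)$ proves the theorem with $C_0=3C_1+360$. ∎

## Appendix C: Proof of Corollary 3

Two vertices at distance $d\ge2$ form an independent set and are separated by $d$ disjoint edge cuts. A unit flow spends energy at least $1/W_i$ on a cut of weight $W_i$. Hence $W\rho_w\ge d^2$ by Cauchy–Schwarz.

The weighted degrees in a maximum independent set sum to at most $W$. One of its vertices has weighted degree at most $W/\alpha(G)$, and hence resistance at least $\alpha(G)/W$ to any other vertex. This proves the lower bounds.

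For the upper bound, join a root to the vertices of $I$ by shortest paths. Give these edges weight $1$ and let the other weights tend to zero. In the limit, $W\le\alpha(G)\,\mathrm{diam}(G)$ and $\rho_w\le2\,\mathrm{diam}(G)$ on $I$.

The first two rows of the table follow, since $G(n,1/2)$ has diameter $2$ and independence number $\Theta(\log n)$ with high probability [23]. For paths and cycles, unit weights give $\kappa^2=O(n^2)$, which matches the diameter bound. For tori with $d\ge3$, unit weights give bounded resistances [20], and $\alpha(G)=\Omega(n)$.

For fixed $I$ and $W$, the function $\max_{u,v\in I}\rho_w(u,v)$ is convex in $w$. Uniform weights are therefore optimal whenever the automorphisms preserving $I$ act transitively on the edges.

This applies to each side of $K_{a,b}$, and every independent set lies in one side. A side of size $a\ge2$ gives $W\rho_w=ab\cdot(2/b)=2a$. It also applies to the even sublattice of the two-dimensional torus. There, with unit weights, $W=2n$ and the largest resistance is $\Theta(\log n)$, both on the sublattice and on the whole graph [20]. ∎
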